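\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Three Moments Give A Universal Graph Embedding\\ In Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task-independent graph embedding should have a fixed dimension and should still retain the whole graph. The \textsc{DUGnn} model of Verma and Zhang pursues this goal by filtering Gaussian node features, taking their powers and summing over the nodes. We show that, at the level of exact distributions, this procedure loses nothing. For any positive injective filter of the graph Laplacian, $100$ Gaussian channels and powers up to three give a random vector in $\R^{400}$ whose law determines \emph{every finite graph, of every size}, up to isomorphism. The degree is optimal, since powers up to two reveal only the Laplacian spectrum. More generally, the law of these $400$ sums determines an arbitrary nonsingular covariance matrix up to permutation, and the laws of inequivalent matrices are linearly independent. Hence every task on graphs up to a given size has an unbiased prediction head on top of the same frozen encoder. The proof uses the transcendence of Airy integrals to turn Gaussian moments into a machine with constant memory per node, and then reconstructs the matrix on that machine. These are identifiability results, and we prove no bound on the number of samples.
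\end{abstract}

\section{Introduction}

An embedding can be reused across tasks only if it keeps the information that later tasks will need. For graphs, with the tasks unknown in advance, this means keeping the isomorphism class. Ordinary message passing networks fall short, as they are bounded by the Weisfeiler-Lehman (WL) test~\cite{xu,morris}, and so does every fixed level of the WL hierarchy~\cite{cfi}. Random node features remove the obstacle by serving as node identifiers~\cite{sato,abboud}. The network that reads those identifiers, however, is built for a given graph size.

Verma and Zhang~\cite{dugnn} proposed sharing one encoder among all graph datasets. When node features are absent, their \textsc{DUGnn} model draws a Gaussian matrix $\X$, applies a spectral filter $f(\Lap)$, forms the first $P$ powers of the features and sum-pools them into a vector $\z$. They compare the model with the WL test, and they single out the recovery of the graph from $\z$ as the main difficulty, because pooling may discard too much. We ask how much this encoder really retains when its depth, width and degree are all fixed and the graphs grow without bound.

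There are three reasons to expect that it retains little. First, a continuous sum-pooled representation needs $N$ coordinates to determine even a multiset of $N$ numbers~\cite{wagstaff}, so no node identifiers survive in $\z$. Second, the expectation of $\z$ is only a short list of spectral statistics. Third, the law of a cubic polynomial of Gaussians need not determine the polynomial up to rotation, even in two variables~\cite{grunbaum,chen}.

Nevertheless, the \emph{law} of $\z$ determines the graph as soon as $P=3$. One filtering step and a constant number of channels suffice, provided that the filter is positive and injective. No assumption is made on the graph.

\head{Our contributions are the following:}
\begin{itemize}
\item We prove that $400$ pooled moments of degree at most three, taken from $100$ independent copies of a centered Gaussian vector, determine in law its covariance matrix up to permutation. This holds for every nonsingular covariance matrix in every dimension.
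\item For each positive injective filter, we deduce that one fixed cubic encoder identifies in law all finite graphs and all distributions over them. With degree two, no number of channels is enough.
\item For the filter $(\mathbf I+\Lap)^{-1/2}$, we show that a single channel already identifies almost every graph in law.
\end{itemize}

\section{Related Work}

We review the work on random features and on pooling, and then the sources of our techniques.

\head{Random Features and Complete Embeddings}: Abboud et al.~\cite{abboud} and Gonon et al.~\cite{gonon} prove universality of networks with random features on graphs of a fixed size. Recurrent networks with random features handle connected graphs of all sizes, using a number of rounds that grows with the input~\cite{rosenbluth}. Welke et al.~\cite{welke} obtain completeness in expectation from homomorphism counts of random patterns whose size is unbounded. Closest to our encoder, Kanatsoulis and Ribeiro~\cite{kanatsoulis} use moments of filtered random inputs to count small substructures. We know of no published completeness theorem for random node features in which the number of filtering steps, the width and the polynomial degree are all independent of the graph size. Nerem et al.~\cite{nerem} show that uniformly Lipschitz networks with random features cannot approximate all invariants uniformly over sizes. This is consistent with our results, which give no uniform Lipschitz bound on the prediction head.

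\head{Pooling and Polynomial Transformations}: Pooling several powers of the features is the idea behind graph capsule networks~\cite{capsule}. Without random features, networks of bounded size with piecewise polynomial activations cannot even match the WL test~\cite{khalife}. Identifiability of polynomial images of a Gaussian was studied by Gr\"unbaum~\cite{grunbaum}. Chen et al.~\cite{chen} prove it, with efficient algorithms, for smoothed quadratic and low-rank maps whose output dimension is polynomially larger than the input dimension. Our maps are structured but worst-case, and their output dimension is constant.

\head{Techniques}: Reducing oscillatory integrals modulo exact forms and expanding them at critical points is classical~\cite{pham}. Our Lemma~\ref{lem:riccati} is a form of the classical fact that the Airy equation has differential Galois group $\mathrm{SL}_2$~\cite{kaplansky}, and we include a direct proof. The operators we obtain are those of a globally controlled spin system, whose power to distinguish graphs was studied by Szegedy~\cite{szegedy}. Our reconstruction procedure is in the spirit of the individualization and decomposition method of Corneil and Goldberg~\cite{corneil}, and it uses the smaller-half accounting of Hopcroft~\cite{hopcroft}.

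\section{Universal Moment Embedding Model}

\head{Basic Setup and Notations}: Graphs are finite, simple and undirected. A graph $G$ has vertex set $V$, size $N=|V|\ge1$ and Laplacian $\Lap=\mathbf D-\mathbf A$. Two symmetric matrices are \emph{equivalent} if one is obtained from the other by applying the same permutation to rows and columns. A filter $f:[0,\infty)\to(0,\infty)$ is \emph{admissible} if it is injective. Examples are $1+\lambda$, which is one round of message passing, $e^{-\lambda}$ and $(1+\lambda)^{-1/2}$.

\subsection{Gaussian Input}

Let $\X\in\R^{N\times d}$ have independent standard Gaussian entries and put $\Y=f(\Lap)\X$. The $d$ columns of $\Y$, called channels, are independent centered Gaussian vectors with covariance $f(\Lap)^2$. We first record what pooled polynomials of degree at most two can see.

\begin{theorem}[Two Moments Reveal Only The Spectrum]\label{thm:two}
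Let $f$ be admissible and $d\ge1$. Two graphs give the same law of $(N,\Y^T\mathbf 1,\Y^T\Y)$ if and only if their Laplacians have the same spectrum.
\end{theorem}

\noindent\textbf{Remarks}: This elementary statement is our baseline. For example, two moments never separate the Shrikhande graph from the $4\times4$ rook's graph.

\subsection{Cubic Graph Encoder}

We now add third powers and define
\begin{equation}\label{eq:z}
\z(\Y)=\Bigg(N,\quad\Big(\sum_{v}\Y_{vj}^{\,p}\Big)_{1\le j\le d,\ 1\le p\le3},\quad\Big(\sum_v\Y_{vj}\Y_{v,j+1}\Big)_{1\le j<d}\Bigg)\in\R^{4d}.
\end{equation}
This is a stripped-down \textsc{DUGnn}: it has one capsule layer with $P=3$, its multi-layer perceptrons (MLPs) are affine, and its second graph filter is the identity. The products of adjacent channels come from the squares of $\Y_{vj}+\Y_{v,j+1}$.

For a positive definite matrix $\Sigma$, let $\mu_\Sigma$ be the law of $\z(\Y)$ when the columns of $\Y$ are independent with law $\mathcal N(0,\Sigma)$. Equivalent matrices give the same law. Our main result is a strong converse.

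\begin{theorem}[Three Moments Determine Every Nonsingular Covariance]\label{thm:main}
Let $d\ge100$. Let $\Sigma_1,\dots,\Sigma_m$ be pairwise inequivalent positive definite matrices of arbitrary sizes. Then the measures $\mu_{\Sigma_1},\dots,\mu_{\Sigma_m}$ are linearly independent. In particular, $\mu_\Sigma$ determines $\Sigma$ up to equivalence.
\end{theorem}

\noindent\textbf{Remarks}: The proof explains the threshold at degree three. The characteristic function of $\z$ is an oscillatory integral. A quadratic phase has one critical point, whereas a cubic phase has two. Each entry of $\Y$ therefore carries one bit, namely a choice of critical point. We show that every linear relation among the laws survives when these bits are rewritten, and when the quadratic form of $\Sigma^{-1}$ is evaluated on them. The law thus records the behavior of every program that uses $d$ bits of memory at each node. Such a program cannot give the nodes distinct names, but we show that it can still reconstruct the matrix. The constant $100$ has not been optimized.

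\subsection{Task-Independent Decoding}

Write $\z(G)=\z(f(\Lap)\X)$. The next theorem states in what sense this one encoder serves all datasets and tasks.

\begin{theorem}[Universal Graph Embedding In Distribution]\label{thm:universal}
Let $f$ be admissible and $d\ge100$.
\begin{enumerate}
\item[(a)] $\z(G)$ and $\z(G')$ have the same law if and only if $G$ and $G'$ are isomorphic.
\item[(b)] If $G$ is drawn from any distribution on finite graphs and is then given fresh Gaussian features, the law of $\z(G)$ determines the distribution of the isomorphism class of $G$.
\item[(c)] For every $n$ and every real isomorphism invariant $F$, there is an MLP $\psi$ with one hidden layer and cosine activation such that $\E\,\psi(\z(G))=F(G)$ for all graphs with at most $n$ nodes.
\item[(d)] For almost every $\theta\in\R^{4d}$, statement (a) holds for all pairs of graphs with $\z$ replaced by the scalar $\langle\theta,\z\rangle$.
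\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}: Only the head in (c) depends on $n$ and on the task. Applying (c) to the indicators of the isomorphism classes gives a vector-valued head $\psi$. Every graph kernel on graphs with at most $n$ nodes then equals $\E[\psi(\z(G))^T\mathbf W\psi(\z(G'))]$ for a suitable matrix $\mathbf W$, where the two embeddings are drawn independently. This is an analogue of the bilinear multi-task decoder of~\cite{dugnn}. Part (d) says that one untrained output neuron is already complete in law.

\section{Ablations and Discussion}

\head{How much can be done with a single channel?}

For $d=1$ the embedding consists of $N$ and three power sums of one Gaussian vector.

\begin{theorem}[One Channel Identifies Almost Every Graph]\label{thm:one}
Let $d=1$ and $f(\lambda)=(1+\lambda)^{-1/2}$. With probability tending to one as $N\to\infty$, a uniformly random labeled graph $G$ on $N$ nodes has the following property: every graph $G'$ for which $\z(G')$ and $\z(G)$ have the same law is isomorphic to $G$.
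\end{theorem}

We do not know whether one channel suffices for all graphs.

\head{Can a fixed list of expectations of polynomials replace the law?}

It cannot for $f(\lambda)=1+\lambda$. Here the covariance vanishes between nodes at distance more than two, so a joint cumulant of order $k$ of $\z$ is a sum over tuples of nodes of diameter at most $2(k-1)$. A cycle of length $2n$ and two cycles of length $n$ therefore have the same mixed moments of all orders below $n/2$. The encoder has degree three, but a polynomial head must have growing degree.

\head{What do the theorems leave open?}

They concern exact laws. They do not say that one draw of $\z$ determines the graph, they give no bound on the size or variance of the heads, and they give no efficient isomorphism test. They also do not cover singular filters, such as the normalized Laplacian used in the experiments of~\cite{dugnn}.

\section{Conclusions}

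For Gaussian features passed through an admissible filter, the expressive power of pooled moments changes abruptly at degree three. Two moments give the spectrum. Three moments in $100$ channels give the whole graph in law, whatever its size. In this sense a fixed task-independent encoder exists, and the remaining problem is to determine how many samples a given task requires.

{\small
\begin{thebibliography}{99}
\bibitem{abboud} R. Abboud, \.I. \.I. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In \emph{IJCAI}, 2021.
\bibitem{bes} L. Babai, P. Erd\H{o}s and S. M. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 9, 1980.
\bibitem{bollobas} B. Bollob\'as. \emph{Random Graphs}, second edition. Cambridge University Press, 2001.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
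\bibitem{chen} S. Chen, J. Li, Y. Li and A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.
\bibitem{corneil} D. Corneil and M. Goldberg. A non-factorial algorithm for canonical numbering of a graph. \emph{J. Algorithms}, 5, 1984.
\bibitem{gonon} L. Gonon, T. Meyer-Brandis and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
\bibitem{grunbaum} F. A. Gr\"unbaum. Cubic forms in Gaussian variables. \emph{Illinois J. Math.}, 19, 1975.
\bibitem{hopcroft} J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In \emph{Theory of Machines and Computations}, 1971.
\bibitem{kanatsoulis} C. Kanatsoulis and A. Ribeiro. Counting graph substructures with graph neural networks. In \emph{ICLR}, 2024.
\bibitem{kaplansky} I. Kaplansky. \emph{An Introduction to Differential Algebra}. Hermann, 1957.
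\bibitem{khalife} S. Khalife and A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
\bibitem{morris} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem{nerem} R. R. Nerem, M. Black, A. Vasileiou, C. Morris and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
\bibitem{pham} F. Pham. Vanishing homologies and the $n$ variable saddlepoint method. \emph{Proc. Sympos. Pure Math.}, 40, 1983.
\bibitem{rosenbluth} E. Rosenbluth and M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv preprint, 2025.
\bibitem{sato} R. Sato, M. Yamada and H. Kashima. Random features strengthen graph neural networks. In \emph{SDM}, 2021.
\bibitem{szegedy} M. Szegedy. What do QAOA energies reveal about graphs? arXiv:1912.12277, 2019.
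\bibitem{capsule} S. Verma and Z.-L. Zhang. Graph capsule convolutional neural networks. arXiv:1805.08090, 2018.
\bibitem{dugnn} S. Verma and Z.-L. Zhang. Learning universal graph neural network embeddings with aid of transfer learning. arXiv:1909.10086, 2019.
\bibitem{wagstaff} E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.
\bibitem{welke} P. Welke, M. Thiessen, F. Jogl and T. G\"artner. Expectation-complete graph representations with homomorphisms. In \emph{ICML}, 2023.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\end{thebibliography}}

\appendix

\section{Proof of Theorem 1}

Suppose $\Lap$ and $\Lap'$ have the same spectrum. Both annihilate $\mathbf1$, so there is an orthogonal matrix $O$ with $O\mathbf1=\mathbf1$ and $\Lap'=O\Lap O^T$. Then $f(\Lap')\X$ has the law of $O\Y$, and replacing $\Y$ by $O\Y$ changes neither $\Y^T\mathbf1$ nor $\Y^T\Y$. Conversely, a channel $y$ satisfies $\E e^{-t\|y\|^2/2}=\det(\mathbf I+tf(\Lap)^2)^{-1/2}$ for $t>0$. This determines the spectrum of $f(\Lap)^2$, and hence that of $\Lap$. \qed

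\section{Proof of Theorem 2}

Since $N$ is a coordinate of $\z$, laws of different sizes live on disjoint sets. We may therefore assume that all $\Sigma_k$ have the same size $N$. Put $Q_k=\Sigma_k^{-1}$.

We use the following \emph{machine}. Its input is a real symmetric matrix $Q$ indexed by $V$. Each node stores a \emph{letter} in $\{0,1\}^d$, initially zero. There are three instructions.
\begin{itemize}
\item $\textsc{Move}(a,b)$ changes the letter of some node from $a$ to $b$. The node is an arbitrary one with letter $a$, and the instruction is possible only if there is such a node.
\item $\textsc{Count}(a)$ returns the number of nodes with letter $a$.
\item $\textsc{Probe}$ returns $\mathbf1_S^TQ\mathbf1_S$, where $S$ is the set of nodes whose first bit is $1$.
\end{itemize}
A \emph{transcript} $\tau$ is a finite list of instructions together with their answers. Let $n_Q(\tau)$ be the number of sequences of node choices that produce $\tau$ on input $Q$. A \emph{program} is a deterministic rule that, given the transcript so far, issues an instruction or halts with an output. Its private memory and computation are unrestricted.

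\begin{lemma}[From Laws To Transcripts]\label{lem:transfer}
Let $d\ge1$ and suppose $\sum_kc_k\mu_{\Sigma_k}=0$. Put $\kappa_k=c_k(\det Q_k)^{d/2}$. Then $\sum_k\kappa_k\,n_{Q_k}(\tau)=0$ for every transcript $\tau$.
\end{lemma}

\begin{lemma}[Reconstruction With Constant Memory Per Node]\label{lem:program}
For $d\ge100$ there is a program that, on every real symmetric matrix $Q$ and under all node choices, halts and outputs a matrix equivalent to $Q$.
\end{lemma}

These lemmas imply the theorem. Let $\tau$ be the transcript of a complete run of the program on $Q_i$, so that $n_{Q_i}(\tau)>0$. If $n_{Q_k}(\tau)>0$, the program has a run on $Q_k$ with the same output, and so $k=i$. Lemma~\ref{lem:transfer} now gives $c_i=0$.

\subsection*{Proof Part I: Lemma~\ref{lem:transfer}}

\noindent\textbf{Airy functionals}: Let $W(x)=x^3/3-x$. Call a linear map $\ell$ on $\C[x]$ an \emph{Airy functional} with parameter $\hbar$ if
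\begin{equation}\label{eq:airy}
\ell\big((x^2-1)h\big)=\hbar\,\ell(h')\qquad\text{for all }h.
\end{equation}
Then $\ell(x^{n+2})=\ell(x^n)+n\hbar\,\ell(x^{n-1})$. This recursion assigns to each $p\in\C[x]$, linearly, polynomials $\alpha_p,\beta_p\in\C[\hbar]$ such that $\ell(p)=\alpha_p\ell(1)+\beta_p\ell(x)$ for every Airy functional. Put $\bar p(s)=\alpha_p+\beta_ps$ for $s=\pm1$. If $\ell(1)=1$ and $\ell(x)=r$, then
\begin{equation}\label{eq:row}
\ell(p)=\frac{1+r}2\,\bar p(1)+\frac{1-r}2\,\bar p(-1).
\end{equation}
We need one analytic example and two formal ones.

For $\lambda>0$, define
\[
I_\lambda(p)=\lim_{\varepsilon\downarrow0}\int_\R p(x)e^{i\lambda W(x)-\varepsilon x^2}dx=\int_{\R+i}p(x)e^{i\lambda W(x)}dx .
\]
The equality follows by shifting the contour before taking the limit, since $|e^{i\lambda W(u+i)}|=e^{-\lambda(u^2-4/3)}$. Integration by parts gives \eqref{eq:airy} with $\hbar=i/\lambda$, and differentiation gives $\hbar^2\partial_\hbar I_\lambda(p)=I_\lambda(Wp)$. We fix an interval of $\lambda$ on which $I_\lambda(1)=2\pi\lambda^{-1/3}\mathrm{Ai}(-\lambda^{2/3})$ is nonzero, and put $r_*(\hbar)=I_\lambda(x)/I_\lambda(1)$.

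For $s=\pm1$ and an analytic germ $p$ at $s$, define
\[
T_sp=\Big(\frac{p-p(s)}{x^2-1}\Big)',\qquad \ell_s(p)=\sum_{n\ge0}\hbar^n(T_s^np)(s)\in\C[[\hbar]],\qquad r_s=\ell_s(x).
\]
Then $\ell_s$ satisfies \eqref{eq:airy} on germs, $\ell_s(1)=1$ and $r_s(0)=s$. The operator $T_s$ lowers the order of vanishing at $s$ by at most two, so
\begin{equation}\label{eq:local}
\ell_s\big((x-s)^n\big)\ \text{is divisible by}\ \hbar^{\lceil n/2\rceil}.
\end{equation}

\begin{lemma}[Transcendence]\label{lem:riccati}
The function $r_*$ is transcendental over $\C(\hbar)$. The series $r_+$ and $r_-$ are algebraically independent over $\C(\hbar)$.
\end{lemma}

\noindent\textbf{Proof}: We first show that all three solve the Riccati equation
\begin{equation}\label{eq:ric}
3\hbar^2r'=2r^2+\hbar r-2 .
\end{equation}
For a normalized Airy functional, the recursion gives $\ell(W)=(\hbar-2r)/3$ and $\ell(xW)=(2\hbar r-2)/3$. So it suffices to show that $\hbar^2r'=\ell(xW)-r\ell(W)$. For $r_*$ this is the quotient rule. In the formal case put $\eta(p)=\ell_s(Wp)-\hbar^2\partial_\hbar\ell_s(p)$. Since $W'=x^2-1$,
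\[
\eta\big((x^2-1)h\big)=\hbar\ell_s\big((x^2-1)h+Wh'\big)-\hbar^2\ell_s(h')-\hbar^3\partial_\hbar\ell_s(h')=\hbar\,\eta(h').
\]
Thus $\eta(p)=p(s)\eta(1)+\hbar\,\eta(T_sp)$, and iteration gives $\eta=\eta(1)\ell_s=\ell_s(W)\ell_s$. Taking $p=x$ proves the claim.

Next, \eqref{eq:ric} has no algebraic solution. Such a solution $r$ would have a convergent Puiseux expansion at $0$. Its order cannot be negative, because $2r^2$ would then be the only term of lowest order. Hence $r(0)=s\in\{\pm1\}$. The difference $\rho=r-r_s$ satisfies $3\hbar^2\rho'=(2r+2r_s+\hbar)\rho$, and comparing orders forces $\rho=0$. The same uniqueness gives $r_-(\hbar)=-r_+(-\hbar)$. Writing $r_+=1-\sum_{n\ge1}a_n\hbar^n$, we find
\[
a_1=\tfrac14,\qquad 4a_{n+1}=(3n-1)a_n+2\sum_{i=1}^na_ia_{n+1-i}.
\]
The $a_n$ are positive and grow at least factorially. So $r_\pm$ diverge, which is a contradiction. In particular $r_*$, $r_+$ and $r_-$ are transcendental.

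Finally, suppose that $r_+$ and $r_-$ are algebraically dependent. Their ideal of relations in $\C(\hbar)[u,v]$ is a nonzero prime ideal. It is not maximal, because $r_+$ is transcendental. It is therefore generated by an irreducible polynomial $H$, of degrees $a$ in $u$ and $b$ in $v$, with $a+b\ge1$. By \eqref{eq:ric}, the derivation
\[
D=3\hbar^2\partial_\hbar+(2u^2+\hbar u-2)\partial_u+(2v^2+\hbar v-2)\partial_v
\]
preserves this ideal. So $DH=cH$, where $c$ has total degree at most one in $u,v$. Comparing the highest powers of $u$ and of $v$ gives $c=c_0+2au+2bv$. The polynomial $H_0(u)=H(u,u)$ is nonzero, since otherwise $H$ would be proportional to $u-v$, whereas $r_+\ne r_-$. It satisfies
\[
DH_0=\big(c_0+2(a+b)u\big)H_0,
\]
so it is not constant in $u$. Let $\rho$ be a root of $H_0$ of multiplicity $e\ge1$ in the algebraic closure of $\C(\hbar)$. Then $(u-\rho)^e$ divides $DH_0$. Hence $D(u-\rho)=2u^2+\hbar u-2-3\hbar^2\rho'$ vanishes at $u=\rho$. This makes $\rho$ an algebraic solution of \eqref{eq:ric}, which is impossible. \qed

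\head{Removing the Gaussian weight}: For $y\in\R^{N\times d}$ with columns $y^j$, put
\[
B^k_j(y)=(y^j)^TQ_ky^j,\qquad b^k(y)=\big(\z(y),B_1^k(y),\dots,B_d^k(y)\big).
\]
The hypothesis of Lemma~\ref{lem:transfer} says that, for every bounded measurable $\varphi$ and for $t=(1,\dots,1)$,
\[
\sum_k\kappa_k\int\varphi(\z(y))\exp\Big(-\frac12\sum_jt_jB_j^k(y)\Big)dy=0 .
\]
Rescaling the columns of $y$ multiplies Lebesgue measure and each coordinate of $\z$ by constants that do not depend on $k$. So the identity holds for all $t\in(0,\infty)^d$. By uniqueness of the Laplace transform, the finite signed measure $\sum_k\kappa_k\,b^k_*\big(e^{-\sum_jB_j^k/2}dy\big)$ is zero. Consequently
\begin{equation}\label{eq:leb}
\sum_k\kappa_k\int\Psi(b^k(y))\,dy=0
\end{equation}
for every $\Psi$ for which these integrals converge absolutely.

\head{The space of relations}: Change variables to $x_{vj}=2y_{vj}-1$, and regard $b^k$ as a polynomial map in $x$. The cube $\Omega=\{\pm1\}^{N\times d}$ is the set of memory states of the machine, with $y_{vj}$ the $j$th bit of node $v$. Let $s_0$ be the initial state.

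For a polynomial $F$ in $x$, apply the map $p\mapsto\bar p$ in each variable $x_{vj}$, with the parameter $\hbar_j$ in channel $j$. The result is a vector $\bar F\in\C[\hbar_1,\dots,\hbar_d]^\Omega$. For $2\times2$ matrices $g=(g_1,\dots,g_d)$ indexed by $\pm1$, define
\[
g^\otimes(s,s')=\prod_{v,j}g_j(s_{vj},s'_{vj}),\qquad s,s'\in\Omega .
\]
Let $\Rel$ be the linear space of all tuples $\xi=(\xi^1,\dots,\xi^m)$ in $(\C^\Omega)^m$ such that, for every polynomial $\Phi$,
\[
\Delta_{\xi,\Phi}(\hbar,g):=\sum_k(\xi^k)^T\,g^\otimes\,\overline{\Phi\circ b^k}
\]
is the zero polynomial in $\hbar_1,\dots,\hbar_d$ and the entries of $g$. We establish three properties of $\Rel$.

\head{(i) The tuple $\xi=(\kappa_ke_{s_0})_k$ belongs to $\Rel$.} Apply \eqref{eq:leb} to the integrands
\[
\Phi(b^k)\exp\Big(\sum_{v,j}\big(i\lambda_jW(x_{vj})-\varepsilon x_{vj}^2\big)\Big).
\]
This is allowed because the exponent is a function of $\z$. It is the only place where the third moments are needed. Expand $\Phi\circ b^k$ into monomials, let $\varepsilon\downarrow0$ and divide by $\prod_jI_{\lambda_j}(1)^N$.

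The polynomial $\Delta_{\xi,\Phi}$ involves only the row $-1$ of each $g_j$, and is homogeneous in each of these rows. By \eqref{eq:row}, we have just shown that it vanishes when these rows are $\big(\frac{1+t_j}2,\frac{1-t_j}2\big)$ with $t_j=r_*(\hbar_j)$. The functions $\hbar^ar_*^b$ are linearly independent by Lemma~\ref{lem:riccati}, and therefore so are their products in separate variables. Hence the vanishing holds identically in $\hbar$ and $t$. Multiples of rows with sum one are dense, so homogeneity gives $\Delta_{\xi,\Phi}=0$.

\head{(ii) $\Rel$ is closed under restriction to level sets.} Let $\xi\in\Rel$, let $\beta$ be a point of the finite set $\bigcup_kb^k(\Omega)$, and put $\zeta^k_s=\xi_s^k\,\mathbf 1[b^k(s)=\beta]$. We claim that $\zeta\in\Rel$.

For $s\in\Omega$, let $\ell_s$ be the tensor product of the formal functionals $\ell_{s_{vj}}$, with parameter $\hbar_j$ in channel $j$. Let $g^\circ_j$ be the matrix whose row $\pm1$ is $\big(\frac{1+r_\pm(\hbar_j)}2,\frac{1-r_\pm(\hbar_j)}2\big)$. By \eqref{eq:row},
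\begin{equation}\label{eq:formal}
\Delta_{\xi,\Phi}(\hbar,g^\circ)=\sum_k\sum_{s\in\Omega}\xi_s^k\,\ell_s(\Phi\circ b^k),
\end{equation}
and likewise for $\zeta$. Fix an integer $M$. By Hermite interpolation, choose a polynomial $\chi$ such that $\chi-1$ vanishes to order greater than $2M$ at $\beta$, and $\chi$ vanishes to order greater than $2M$ at all other points of $\bigcup_kb^k(\Omega)$. By \eqref{eq:local}, the series
\[
\ell_s\big((\chi\Phi)\circ b^k\big)\quad\text{and}\quad\mathbf1[b^k(s)=\beta]\,\ell_s(\Phi\circ b^k)
\]
agree through total degree $M$. By \eqref{eq:formal}, $\Delta_{\zeta,\Phi}(\hbar,g^\circ)$ agrees with $\Delta_{\xi,\chi\Phi}(\hbar,g^\circ)=0$ through degree $M$. Since $M$ is arbitrary, $\Delta_{\zeta,\Phi}(\hbar,g^\circ)=0$.

The series $\hbar^ar_+^br_-^c$ are linearly independent by Lemma~\ref{lem:riccati}. As in (i), it follows that $\Delta_{\zeta,\Phi}$ vanishes whenever all $2d$ rows of $g$ have sum one. The first moments in $\beta$ fix the number of entries $+1$ in each channel of $s$. So $\Delta_{\zeta,\Phi}$ is homogeneous in each row separately, and it is zero.

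\head{(iii) $\Rel$ is closed under rewriting letters.} For a $2^d\times2^d$ matrix $T$ indexed by letters, let $\widehat T$ be the sum over $v$ of $T$ acting on the letter of node $v$. Let $\mathfrak g$ be the set of $T$ for which $\xi\mapsto(\widehat T\xi^k)_k$ preserves $\Rel$. It is a Lie algebra, because $[\widehat T,\widehat U]=\widehat{[T,U]}$. We claim that it contains all matrices.

By its definition, $\Rel$ is preserved by every $(g^\otimes)^T$. Differentiating at the identity shows that $\mathfrak g$ contains every matrix acting on a single bit. By (ii), $\Rel$ is preserved by multiplication by the coordinate $\sum_vy_{vj}y_{v,j+1}$ of $\z$. Hence $\mathfrak g$ contains $Z_jZ_{j+1}$, where $X,Y,Z$ denote the Pauli matrices.

Consider a tensor product of Pauli and identity matrices that lies in $\mathfrak g$. Commutators with single-bit matrices change any nonidentity factor into any other. If factor $j$ is $X$, the commutator with $Z_jZ_{j\pm1}$ turns it into $Y$ and exchanges $I$ and $Z$ in position $j\pm1$, up to a nonzero scalar. We can thus add to the support, or remove from it, any position adjacent to another position of the support. These moves connect all nonempty subsets of $\{1,\dots,d\}$. Since $\mathfrak g$ also contains the identity, it contains a basis of all matrices.

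\head{Counting runs}: Associate an operator with each line of $\tau$.
\begin{itemize}
\item To $\textsc{Move}(a,b)$ associate $\widehat{E_{ba}}$, where $E_{ba}$ is a matrix unit.
\item To an answer of $\textsc{Count}(a)$ associate the restriction to the states giving that answer. This is a polynomial in the diagonal operator $\widehat{E_{aa}}$.
\item To an answer $q$ of $\textsc{Probe}$ associate the restriction of each $\xi^k$ to $\{s:B_1^k(s)=q\}$. This is a sum of the restrictions in (ii).
\end{itemize}
All these operators preserve $\Rel$. Applying them in order to the tuple in (i) gives a tuple $\xi\in\Rel$ with $\sum_s\xi^k_s=\kappa_kn_{Q_k}(\tau)$. Taking $\Phi=1$ and every $g_j=I$ completes the proof of Lemma~\ref{lem:transfer}. \qed

\subsection*{Proof Part II: Lemma~\ref{lem:program}}

The program performs a depth-first search. The difficulty is to store the order of its stack in a constant number of bits per node.

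For $S\subseteq V$, let $\pi(S)$ be the partition of $V$ in which each node of $S$ is a singleton, and two other nodes $x,y$ share a class if $Q_{ax}=Q_{ay}$ for all $a\in S$. The \emph{deviation} of a node $w$ is
\[
\delta(w\mid S)=\sum_{K\in\pi(S)}\Big(|K|-\max_\gamma\big|\{x\in K:Q_{wx}=\gamma\}\big|\Big).
\]
It is the Hamming distance from row $w$ to the set of vectors that are constant on each class. It cannot increase when $S$ grows.

For distinct nodes $a_1,\dots,a_k$, put $S_j=\{a_1,\dots,a_j\}$ and $\delta_j=\delta(a_j\mid S_{j-1})$. Call the sequence a \emph{chain} if $\delta_j<\delta(a_j\mid S_{j-2})$ for all $j\ge2$. In a chain, $\delta(a_j\mid S_i)>\delta_j$ whenever $j>i+1$. Therefore
\begin{equation}\label{eq:next}
a_{i+1}\ \text{is the only node }a_j\notin S_i\text{ with }\delta(a_j\mid S_i)=\delta_j .
\end{equation}
So it suffices to attach the number $\delta_j$ to $a_j$. This number is unbounded, but a node of large deviation splits off many other nodes, and we can use their memory. Given weights $\omega_0,\dots,\omega_3:V\to\mathbb Z$, define
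\[
h_c(w)=\sum_{x,y\,:\,Q_{wx}=Q_{wy}}\omega_c(x)\,\omega_0(y),\qquad c=1,2,3 .
\]

\begin{lemma}[Storing The Deviations]\label{lem:code}
Every chain admits weights with values in $[-80,80]$ that have the following property. If $\delta_j>0$ and $e\ge1$ is the integer with $9^{e-1}\le\delta_j<9^e$, then
\[
h_1(a_j)\equiv3^{e-1},\qquad h_2(a_j)\equiv\delta_j,\qquad h_3(a_j)\equiv\lfloor\delta_j/3^e\rfloor\pmod{3^e}.
\]
\end{lemma}

The largest power of three dividing $h_1(a_j)$ then reveals $e$, after which $h_2(a_j)$ and $h_3(a_j)$ reveal $\delta_j$.

\head{Proof}: Call $(x,y)$ a \emph{$j$-pair} if $x$ and $y$ share a class of $\pi(S_{j-1})$ and $Q_{a_jx}\ne Q_{a_jy}$. We first choose, for each $j$, a list of at least $\sqrt{\delta_j}$ such pairs, so that each node occurs at most $16$ times in all the lists together. Repeated pairs are allowed.

Take a class of $\pi(S_{j-1})$ on which row $a_j$ is not constant, and split it into the level sets $C_0,\dots,C_t$ of that row, in order of nonincreasing size. Call these sets \emph{parts}, and call $C_1,\dots,C_t$ \emph{light}. The light parts created at step $j$ have total size $\delta_j$. For each light part $C_i$ we ask for $\lceil\sqrt{|C_i|}\rceil$ pairs in $C_i\times C_{i-1}$. This asks for at least $\sqrt{\delta_j}$ pairs at step $j$. Each pair makes two requests for a node, one to each of its parts.

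A part that meets a part from an earlier step is properly contained in it. A light part is at most half of its class. So the light parts containing a given node have sizes at least $1,2,4,\dots$, in reverse order of creation. Now fix a part $T$. At most $2\lceil\sqrt{|T|}\rceil\le2|T|$ requests are made to $T$ itself. Requests to parts properly inside $T$ come from classes inside $T$, so their number is at most
\[
2\sum_{\text{light }C\subseteq T}2\sqrt{|C|}=4\sum_{x\in T}\ \sum_{\substack{\text{light }C\subseteq T\\ x\in C}}|C|^{-1/2}\le4|T|\sum_{i\ge0}2^{-i/2}<14|T| .
\]
Given any set of requests, apply these bounds to the maximal parts that they address, which are disjoint. The number of requests is at most $16$ times the size of the union of these parts. Hall's theorem, with $16$ copies of each node, gives the lists.

Start with zero weights and treat $j=1,\dots,k$ in order, skipping any $j$ with $\delta_j=0$. Put
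\[
n_c(w,\gamma)=\sum_{x:Q_{wx}=\gamma}\omega_c(x),\qquad\text{so that}\qquad h_c(w)=\sum_\gamma n_c(w,\gamma)\,n_0(w,\gamma).
\]
A \emph{shift} of $\omega_c$ along $(x,y)$ adds $1$ at $x$ and subtracts $1$ at $y$. A shift along a $j$-pair changes no $n_c(a_i,\gamma)$ with $i<j$, so it preserves the congruences already arranged.

For a pair $(x,y)$ in the $j$th list, let $\alpha=n_0(a_j,Q_{a_jx})-n_0(a_j,Q_{a_jy})$. A shift of $\omega_0$ along this pair changes $\alpha$ by $2$. Shift $\omega_0$ along each pair of the list $0$, $1$ or $2$ times, independently and uniformly. Each $\alpha$ is then uniform modulo $3$. So for some outcome, at least two thirds of the pairs have $3\nmid\alpha$. Fix that outcome.

For $c\ge1$, a shift of $\omega_c$ along such a pair adds the unit $\alpha$ to $h_c(a_j)$ modulo $3^e$. Allow up to five shifts per pair. This provides at least $\frac{10}3\sqrt{\delta_j}\ge3^e$ optional additions of units. A nonempty proper subset of $\mathbb Z/3^e\mathbb Z$ is never invariant under adding a unit. So each optional addition enlarges the set of reachable residues until all are reachable, and we can arrange the three congruences. Each weight has absolute value at most $5\cdot16=80$. \qed

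\medskip
A \emph{code} for a chain stores at each node its four weights from Lemma~\ref{lem:code}, together with one of three statuses: outside the chain, in the chain with $\delta_j=0$, or in the chain with $\delta_j>0$. This takes $4\cdot8+2=34$ bits. We let the zero bits be a code for the empty chain.

\head{Basic operations}: A \emph{cursor} is a two-bit field with the values waiting, current and done, where at most one node is current. Using \textsc{Count} on all letters and then \textsc{Move}, the program can make some waiting node current. The letter of that node is then unique, so the program can read it and rewrite it. A cursor therefore implements a loop over all nodes in an arbitrary order, and can be reset afterwards. If cursors hold $u$ and $v$, the program sees whether $u=v$. It obtains $Q_{uv}$ by probing $\{u\}$, $\{v\}$ and $\{u,v\}$, with the first bit reserved for this purpose.

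Suppose a cursor holds $w$ and a flag bit marks a set $S$. One further loop computes the sums $n_c(w,\gamma)$, and hence $h_c(w)$. Three nested loops, over $x$, $y$ and $a\in S$, compute for every $x$ the size of its class and the multiset of values of row $w$ on that class. This gives $\delta(w\mid S)$.

Given a code, the program can therefore \emph{walk} the chain. It starts with $S=\emptyset$, loops over the unflagged nodes of the chain, finds the next one by \eqref{eq:next}, flags it and repeats. At the end it clears the flags. A walk holds $a_1,\dots,a_k$ in order and uses four cursors.

\head{The search}: The program maintains a chain $a_1,\dots,a_k$ as its stack, a code for this chain, and a bit marking the nodes that have been pushed at some time. Call the remaining nodes \emph{new}. It repeats the following step until no node is new.
\begin{itemize}
\item If the stack is empty, it pushes any new node.
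\item Otherwise it loops over the new nodes $u$, and uses a walk to test whether $\delta(u\mid S_k)<\delta(u\mid S_{k-1})$. It pushes the first node that passes. If none passes, it pops $a_k$.
\end{itemize}
The stack remains a chain, and the search ends after at most $2N$ steps. To pop, the program walks to $a_k$ and resets its status. The weights remain valid for the shorter chain.

To push $u=a_{k+1}$, it keeps a cursor on $u$ and loops over all nodes $x$. With one walk for each $x$, it records the \emph{type} of $x$. This consists of $(Q_{a_ix})_{i\le k+1}$ and the index $i$, if any, with $x=a_i$. The multiset of types describes rows $a_1,\dots,a_{k+1}$ up to a renaming of the nodes, and the validity of a code depends only on this information. The program finds a code for its private copy by exhaustive search, which succeeds by Lemma~\ref{lem:code}. In a second loop it gives each node an unused code entry of the same type, written into a spare register. It then copies the spare register over the old code.

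The memory consists of two codes, six cursors, and the probe, flag and pushed bits. This is $68+12+3=83\le100$ bits per node.

\head{The output}: Number the nodes in the order of their pushes. We claim that when $u$ is pushed, the program can determine $Q_{uu}$ and $Q_{up}$ for every earlier node $p$. The type of $u$ contains $Q_{uu}$ and the entries for all $p$ on the stack.

Suppose instead that $p$ has been popped. Let $a_1,\dots,a_t=p$ be the stack just after $p$ was pushed, and let $a_1,\dots,a_i$, with $0\le i<t$, be the portion of it that is still on the stack. Each of $a_{i+1},\dots,a_t$ was popped while $u$ was new. The rule for popping gives
\[
\delta(u\mid S_t)=\delta(u\mid S_{t-1})=\dots=\delta(u\mid S_i).
\]
Let $\rho$ be any vector that is constant on the classes of $\pi(S_i)$ and is nearest to row $u$ among such vectors. By the equalities above, it is also nearest among the vectors constant on the classes of $\pi(S_t)$. Since $\{p\}$ is a class of $\pi(S_t)$, this forces $\rho_p=Q_{up}$. Thus $Q_{up}$ is the unique most frequent value of row $u$ on the class of $p$ in $\pi(S_i)$.

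That class is specified by $(Q_{a_jp})_{j\le i}$, which was recorded when $p$ was pushed. The frequencies of the values of row $u$ on it can be read from the types recorded when $u$ is pushed. So the program knows all entries of $Q$ in its own numbering, and it outputs this matrix. This completes the proofs of Lemma~\ref{lem:program} and Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem 3}

The matrix $\Sigma=f(\Lap)^2$ is positive definite, and $\Lap=f^{-1}(\Sigma^{1/2})$. Non-isomorphic graphs therefore have inequivalent covariances, and Theorem~\ref{thm:main} gives (a). For (b), restrict the mixture to each value of the coordinate $N$. What remains is a finite combination of linearly independent measures, so its coefficients are determined.

For (c), consider the vectors $\big(\E\cos(\langle\theta,\z(G)\rangle+c)\big)_G$ for $\theta\in\R^{4d}$ and $c\in\R$, indexed by the isomorphism classes with at most $n$ nodes. A vector orthogonal to all of them gives a combination of the laws with zero Fourier transform, so it is zero by Theorem~\ref{thm:main}. Hence $(F(G))_G$ is a finite linear combination of these vectors, which defines $\psi$.

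For (d), we first show that the mixed moments of $\z(G)$ determine its law within our family. They determine $N$. Write the $j$th column of $\X$ as $\rho_ju_j$, where the radii $\rho_j$ and the uniform unit vectors $u_j$ are independent. Let $U$ have columns $u_j$. Each coordinate of $\z(G)$ is a fixed monomial in the radii times the same coordinate of $\z(f(\Lap)U)$. So the moments of $\z(G)$ determine those of $\z(f(\Lap)U)$. The latter vector is bounded, so its moments determine its law, and hence the law of $\z(G)$.

By (a), non-isomorphic $G$ and $G'$ thus differ in some mixed moment, say of order $k$. Then $\E\langle\theta,\z(G)\rangle^k-\E\langle\theta,\z(G')\rangle^k$ is a nonzero polynomial in $\theta$, and its zero set has measure zero. There are countably many pairs of graphs, which proves (d). \qed

\section{Proof of Theorem 4}

Let $r=\lfloor3\log_2N\rfloor$, and call the $r$ nodes $w_1,\dots,w_r$ of largest degree the \emph{anchors}. We use two classical facts, which hold with probability tending to one (see~\cite{bes} and \cite[Chapter 3]{bollobas}). The $r+1$ largest degrees differ pairwise by at least three, and the non-anchors have pairwise distinct neighborhoods among the anchors. Fix such a graph $G$, and let $G'$ give the same law.

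Both graphs have $N$ nodes. Apply Lemma~\ref{lem:transfer} with $d=1$. The empty transcript gives $\kappa_1=-\kappa_2\neq0$, so every transcript has equally many runs on the two graphs. Here $Q=\mathbf I+\Lap$, a memory state is a set of nodes, and a move adds or removes a node. We probe after every move. The answers on $\{u\}$ and $\{u,v\}$ are
\[
1+\deg u\qquad\text{and}\qquad2+\deg u+\deg v-2\mathbf A_{uv}.
\]
Transcripts with one move show that the degree sequences agree. So $G'$ has anchors $w_i'$ with $\deg w_i'=\deg w_i$.

For a non-anchor $u$, the \emph{test of $u$} is the sequence $\{u\}\to\{u,w_i\}\to\{u\}$ for $i=1,\dots,r$. Consider a run on $G'$ with the same answers, starting from $\{u'\}$ with $\deg u'=\deg u$. The node added in round $i$ has degree within two of $\deg w_i$. It is therefore $w_i'$, and $\mathbf A'_{u'w_i'}=\mathbf A_{uw_i}$. The node left after the removal has degree $\deg u$, so it is again $u'$.

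Thus each of the $N-r$ distinct anchor neighborhoods of $G$ occurs at a non-anchor of $G'$, and hence occurs exactly once. This defines a degree-preserving bijection $u\mapsto u'$, and the degree and test of $u$ identify $u'$. An anchor is identified by its degree alone, and we let its test be empty.

Finally, for $u\ne v$, consider the run that moves to $\{u\}$, tests $u$, moves to $\{u,v\}$ and then to $\{v\}$, and tests $v$. A run on $G'$ with the same transcript is at $\{u'\}$ just before the two-element state and at $\{v'\}$ just after it. That state is therefore $\{u',v'\}$, and its probe gives $\mathbf A'_{u'v'}=\mathbf A_{uv}$. So $u\mapsto u'$ is an isomorphism. \qed

\end{document}
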